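# Error-Correcting Active Information Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

An information selector can be trained by imitating a reference policy, and its regret is then controlled by the error rate $\epsilon_c$ of a classifier. The bound of He, Mineiro and Karampatziakis (2016) multiplies this rate by the number $T$ of input parts, and it grows with the suboptimality of the reference. We give reductions that remove both dependences. If the task loss has range $R$ and the acquisition penalty is $\lambda$ times the fraction of parts acquired, the regret is at most $((1+2\delta)R+\lambda)\epsilon_c$, for any reference and arbitrarily small $\delta>0$. The coefficient $R+\lambda$ is optimal when $\lambda<R$. A variant with one extra action has coefficient $4(R+\lambda)$ and contains the earlier guarantees as special cases. We also find the exact worst-case cost of wrong acquisitions under the original reduction, and supply a term for premature stopping that its bound omits.

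## 1 Introduction

A predictor that pays for its input must decide what to look at before it decides what to answer. It may read a document one sentence at a time, or inspect an image one patch at a time, so that a single prediction rests on a long chain of learned decisions. Some of these will be wrong. The damage depends both on the classifier and on the procedure that turns its answers into actions.

He et al. (2016) learn these decisions by imitation, using Learning to Search (L2S). For inputs with $T$ parts, their main result (their Corollary 1) compares a selector $\pi$ of error rate $\epsilon_c$ with the reference $\pi^*$:

$$J(\pi)-J(\pi^*)\le T\epsilon_cK,\qquad K=\Delta_{\max}+\lambda C+(1-\alpha^{-1})Q_{\max}.\tag{1}$$

Here $\Delta_{\max}$ bounds the effect of one part on the task loss, $\lambda C$ bounds its price, and the reference is $\alpha$-suboptimal with terminal loss at most $Q_{\max}$. Under 0-1 loss $\Delta_{\max}=1$, so the bound exceeds the whole range of the task loss once $\epsilon_c>1/T$.

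We remove this amplification using two features of the acquisition problem. A part acquired by mistake can be withheld from the predictor, and a decision to stop can be confirmed before it is carried out. Specifically, let $R\le T\Delta_{\max}$ be the range of the task loss, and let $\Delta_+\le\Delta_{\max}$ bound the *harm* done by one extra part. We obtain the following coefficients.

| Reduction | Coefficient of $\epsilon_c$ |
|---|---|
| He et al. (2016) | $T\Delta_{\max}+\lambda CT+T(1-\alpha^{-1})Q_{\max}$ |
| Backtracking (Theorem 1) | $4(R+\lambda CT)$ |
| Voting (Theorem 2a) | $(1+2\delta)R+\lambda CT$ |
| Voting with the original actions, nothing withheld (Theorem 2b) | $(1+2\delta)R+\lambda CT+T\Delta_+$ |
| Voting with additive cost and greedy reference (Corollary 2) | $7R$ |

For the cost used in the experiments of He et al., $\lambda CT=\lambda$. Under 0-1 loss with fixed $\lambda$, the coefficient therefore falls from order $T$ to a constant. Section 6 gives matching lower bounds.

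In each row, $\epsilon_c$ is the error rate on the classification problem that the reduction creates. Two results relate the new problems to the old one. Corollary 1 shows that, for selectors of the original kind, Theorem 1 implies a corrected and sharper form of (1). Theorem 4 shows that this form is exact for wrong acquisitions, so a larger gain requires a new reduction.

## 2 Related Work

Reductions from sequential decisions to classification usually multiply the per-step error by the horizon (Langford & Zadrozny, 2005; Ross et al., 2011; Chang et al., 2015). Our starting point is He et al. (2016), who specialize the last of these to information acquisition.

Foster et al. (2024) obtain horizon-free sample complexity for imitation learning. Their analysis controls a divergence between whole trajectories, which can be $T$ times the per-step error. We assume only an average error rate per call.

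Choudhury et al. (2017) imitate a clairvoyant oracle for information gathering. Under adaptive submodularity they compete with the best adaptive policy up to a factor $1-1/e$, with a learning-error term proportional to $T$. Meng et al. (2026) study the distillation of a greedy, label-aware teacher empirically.

Backtracking against errors is an old idea. It appears in noisy search (Feige et al., 1994), interactive coding (Schulman, 1996) and the "rubber" method for feedback channels (Ahlswede et al., 2006), and the counting argument in Theorem 1 is adapted from that literature. In imitation learning, Song et al. (2018) relate error rate to the running time of a backtracking search, and Cundy & Ermon (2023) train with a backspace action. Rohatgi et al. (2025) use backtracking to avoid error amplification when sampling with approximate value functions. In our setting an undone action must still be paid for, and errors may be placed adversarially.

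Our second reduction draws on error-correcting output codes (Dietterich & Bakiri, 1995; Guruswami & Sahai, 1999). Encoding the whole selection in advance would ask the classifier about parts it has not seen, so we encode only the decision to stop. Lemma 1 is the computation behind the Johnson bound. Beygelzimer et al. (2015) survey error reductions and their limitations.

## 3 Active Information Acquisition Framework

An example $(x,y)$ has parts indexed by $[T]=\{1,\dots,T\}$. We fix a task predictor $h$ and write

$$g(S)=\ell_{\rm task}(h(x_S),y)\ge0,\qquad \ell(S)=g(S)+\lambda\,\mathcal C(S).$$

The cost $\mathcal C$ is nonnegative and nondecreasing, and adding part $a$ raises it by at most $c_a\le C$. On every example:

- Any two values of $g$ differ by at most $R>0$.
- An insertion, deletion or substitution changes $g$ by at most $\Delta_{\max}$.
- An insertion raises $g$ by at most $\Delta_+\ge0$.

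We may take $R\le T\Delta_{\max}$, so the first condition adds nothing to the earlier assumptions.

The reference $\pi^*$ sees the whole example and maps each set $S$ to a new part or to STOP. The *greedy* reference takes an action of least immediate loss. Let $V(S)$ be the terminal loss of $\pi^*$ started from $S$, and let $S^*$ be the set it acquires from $\emptyset$. Then $J(\pi^*)=\mathbb E\,V(\emptyset)$. Bound (1) assumes, for all $S$,

$$V(S)\le\alpha\,U(S),\qquad V(S)\le Q_{\max},\qquad\text{where }U(S)=\min_{S'\supseteq S}\ell(S').\tag{2}$$

We assume (2) only where we say so.

A *reduction* consists of a controller and a labeling rule. The controller calls a classifier at most $H$ times, acquires a set $A$ of parts, and passes a subset $W\subseteq A$ to $h$. Controller and classifier see only the history: acquired values, earlier answers and the controller's coins. Together they form a policy $\pi$.

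The labeling rule sees the example and declares which answers are correct. It is used only in training. We require that, for each example, some classifier is never wrong on it. The rule is *local* if it depends only on the history and on the actions of $\pi^*$ at subsets of the parts acquired so far.

If $M$ is the number of wrong answers in an episode, the error rate is

$$\epsilon_c=\mathbb E[M]/H.$$

All calls have equal weight, and calls that are never made count as correct. A reduction has *amplification* $\Lambda$ if $J(\pi)-J(\pi^*)\le\Lambda\epsilon_c$ for every data distribution and every classifier. The original reduction executes each answer at once and labels by $\pi^*$, with $W=A$ and $H=T$. From now on we write $\epsilon_{\rm old}$ for its error rate.

## 4 Learning to Search with Error Correction

**Search space.** We use two controllers.

The *backtracking* controller keeps a word of length at most $2T$, made of distinct parts followed by zero or more STOP symbols. It starts from the empty word. Each answer either appends a legal symbol or is UNDO, which deletes the last symbol. A part is acquired when it is first appended. The episode ends when the word has length $2T$ or after $H=4T$ calls, and $W$ is the set of parts in the final word.

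The *voting* controller has a parameter $\delta\in(0,1/3]$. Set

$$m=\lceil T/\delta^2\rceil,\qquad \rho=\frac{R}{(1-\delta)m},\qquad r_a=\lfloor\lambda c_a/\rho\rfloor+1,\qquad H=m+\sum_a r_a.$$

Choose a prime $q\in[m,2m]$ and encode $S\subseteq[T]$ as the polynomial $P_S(z)=\sum_{a\in S}z^{a-1}$ over $\mathbb F_q$.

> **Algorithm 1: Predict by voting**
>
> 1. Call the classifier. It returns an unacquired part $a$, or a pair $(\text{STOP},v)$ with $v\in\mathbb F_q$.
> 2. If a part $a$ has now been returned $r_a$ times, acquire it.
> 3. Repeat until there are $m$ STOP answers, with symbols $v_1,\dots,v_m$.
> 4. Let $\beta_S$ be the fraction of $i\in[m]$ with $P_S(i)=v_i$. Draw $S$ with probability $p_S=(\beta_S-\delta)_+/(1-\delta)$, giving any remaining probability to $\emptyset$.
> 5. Pass $W=S\cap A$ to $h$.

Lemma 1 below shows that step 4 is well defined. It is also efficient. Given $m$ points, the algorithm of Guruswami & Sudan (1999) lists in polynomial time all polynomials of degree at most $d$ that agree with more than $\sqrt{dm}$ of them, and here $\delta m\ge\sqrt{Tm}$. For fixed $\delta$ and $\lambda CT=O(R)$, the controller uses $O(T)$ labels and $O(T)$ calls.

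**Loss function.** Every acquired part is paid for, whether or not it is used:

$$J(\pi)=\mathbb E\,[\,g(W)+\lambda\,\mathcal C(A)\,].$$

**Reference policy.** For voting, the correct answer is the first part on the trajectory of $\pi^*$ from $\emptyset$ that has not been acquired. If there is none, it is $(\text{STOP},P_{S^*}(i))$, where $i-1$ STOP answers have been given so far.

For backtracking, we specify a family of *good* words. It must contain the empty word and be closed under prefixes, and every good word shorter than $2T$ must have a good one-symbol extension. At a good word, the correct answers are the appends that keep it good. At any other word, the correct answer is UNDO. We use two families.

With *strict* labels, the good words are the prefixes of the trajectory of $\pi^*$, padded with STOP to length $2T$. Strict labels and voting labels are both local.

*Tolerant* labels also accept harmless deviations. For a word $u$ with set of parts $S$, put $V(u)=\ell(S)$ if $u$ contains STOP, and $V(u)=V(S)$ otherwise. Define

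$$L=R+\lambda CT,\qquad e_t=\max_{0\le s\le t}V(u_{1:s})-V(\emptyset),\qquad \phi(u)=\frac TL\sum_{t=1}^{|u|}\frac{e_t-e_{t-1}}{2T-t+1}.$$

For each episode, draw a hidden threshold $\tau$ uniformly from $[0,1]$, and call $u$ good if $\phi(u)\le\tau$. The family is closed under prefixes because $e_t$ is nondecreasing. Appending the action of $\pi^*$, or repeating STOP, leaves $V$ and hence $\phi$ unchanged, so good extensions exist.

**Training.** We roll in with the current classifier, as in Ross et al. (2011). On example $i$ we run $f_i$ and give the learner the loss $L_i(f)$, defined as the number of calls in that episode at which $f$ would be wrong, divided by $H$. Since $f_i$ is chosen before the example is drawn, $\mathbb E L_i(f_i)$ is its expected error rate.

Suppose the learner has expected average regret $\gamma_N$ against a class $\mathcal F$ after $N$ examples. For a reduction with amplification $\Lambda$, the uniform mixture $\bar\pi$ of the $N$ policies then satisfies

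$$J(\bar\pi)-J(\pi^*)\le\Lambda\Big(\mathbb E\min_{f\in\mathcal F}\frac1N\sum_{i=1}^NL_i(f)+\gamma_N\Big).$$

Strict labels and voting labels need only one run of the reference per example.

## 5 Analysis

We first analyze backtracking and derive the earlier guarantees from it. We then use voting to obtain the best constant. The regret of an episode is $g(W)+\lambda\mathcal C(A)-V(\emptyset)$, which never exceeds $L$.

**Theorem 1.** *For every reference and every classifier, backtracking with strict or tolerant labels satisfies*

$$J(\pi)-J(\pi^*)\le\Big(\lambda C+\frac RT\Big)\mathbb E[M]=4(R+\lambda CT)\,\epsilon_c.$$

A mistake is thus charged $\lambda C+R/T$, which never exceeds the charge $K$ in (1).

*Proof.* Let $u$ be the final word, $b$ the number of its prefixes that are not good, and $D$ the number of UNDO answers. We claim that

$$M=D+b.\tag{3}$$

View the episode as a walk on the tree of words, and consider the edge from a word to one of its extensions. If the extension is good, the mistakes on this edge are exactly its backward crossings. Otherwise they are exactly its forward crossings. Forward crossings exceed backward crossings by one if the edge lies on the path to $u$, and equal them if it does not. Summing over edges gives (3).

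If $|u|<2T$, all $4T$ calls were used. Then $|u|=4T-2D$, so $M\ge D\ge T$. The regret is at most $L\le(L/T)M$.

Now suppose $|u|=2T$. Every part of $A\setminus W$ was removed by an UNDO, so the regret is at most

$$\ell(W)-V(\emptyset)+\lambda CD.$$

Since $\lambda C\le L/T$, by (3) it suffices to prove $\ell(W)-V(\emptyset)\le(L/T)\,\mathbb E_\tau b$.

With strict labels, the left side is zero if $u$ is the reference word. Otherwise the two words differ within their first $T$ symbols, because all later symbols are STOP. Then $b\ge T$, and the inequality holds.

With tolerant labels, $e_t$ can increase only at $t\le T+1$, where $2T-t+1\ge T$. As $e_t\le L$, this gives $0\le\phi\le1$. The walk is independent of $\tau$, so the prefix $u_{1:s}$ fails to be good with probability $\phi(u_{1:s})$. Exchanging the order of summation,

$$\frac LT\,\mathbb E_\tau b=\sum_{s=1}^{2T}\sum_{t=1}^{s}\frac{e_t-e_{t-1}}{2T-t+1}=e_{2T}\ge\ell(W)-V(\emptyset).\tag{4}$$

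Taking expectations completes the proof. ∎

A selector of the original kind can be run with this controller: it never answers UNDO, and it repeats STOP once it has stopped. Its loss is unchanged. Write $Q(S,a)=V(S\cup\{a\})$ and $Q(S,\text{STOP})=\ell(S)$. For integers $k\ge0$ define

$$F(k)=\min\Big\{Q_{\max},\ K\sum_{i=0}^{k-1}\alpha^{-i}\Big\},$$

and interpolate linearly. Then $F$ is nondecreasing and concave, and $F(k)\le kK$.

**Corollary 1.** *Take a selector of the original kind, with states $S_t$ and actions $a_t$. Let $B=4L\epsilon_c$ be its regret bound from Theorem 1 with tolerant labels. Then*

$$B\le\mathbb E\sum_t\big(Q(S_t,a_t)-\min_aQ(S_t,a)\big).$$

*If (2) holds, and $p$ is the probability of stopping where $\pi^*$ would continue, then also*

$$B\le F(T\epsilon_{\rm old})+Rp.$$

The first right-hand side is the L2S bound stated as Theorem 1 by He et al. For $p=0$, the second implies (1) and replaces its linear growth by a geometric sum.

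*Proof.* Since $D=0$, (3) and (4) give $B=\mathbb E\,e_{2T}$. Action $a_t$ raises the running maximum by at most $(Q(S_t,a_t)-V(S_t))_+$. Also $V(S_t)\ge\min_aQ(S_t,a)$. This proves the first bound.

Put $d=\Delta_{\max}+\lambda C$. Adding $a$ to a best superset of $S$ shows that $U(S\cup\{a\})\le U(S)+d$. By (2),

$$V(S)\ge U(S)\ge V(S\cup\{a\})/\alpha-d.$$

Correct actions leave $V$ unchanged. If $v$ is the value after $k$ wrong acquisitions, iterating the inequality gives $V(\emptyset)\ge\alpha^{-k}v-d\sum_{i<k}\alpha^{-i}$. Hence

$$v-V(\emptyset)\le(1-\alpha^{-k})Q_{\max}+d\sum_{i<k}\alpha^{-i}=K\sum_{i<k}\alpha^{-i}.$$

We also have $v-V(\emptyset)\le Q_{\max}$. A premature stop at $S$ adds $\ell(S)-V(S)\le R$, since cost is nondecreasing. So an episode with $k$ disagreements with $\pi^*$ has $e_{2T}\le F(k)$, plus $R$ if it stops prematurely. Jensen's inequality gives the second bound. ∎

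The term $Rp$ cannot be dropped. Let $g(S)=1-|S|/T$ and $\lambda=0$. The greedy reference is optimal and $K=1/T$, yet stopping at once is a single mistake with regret $1$. Thus (1) fails as stated, unless steps after termination are also counted as errors.

We now turn to voting.

**Lemma 1.** *In Algorithm 1, $\sum_Sp_S\le1$.*

*Proof.* Suppose $j\ge1$ sets have $\beta_S>\delta$, and let $s>j\delta$ be the sum of their $\beta_S$. Let $X$ count those that satisfy $P_S(i)=v_i$ at a uniformly random $i\in[m]$, so that $\mathbb EX=s$. Two distinct polynomials of degree below $T$ agree at fewer than $T\le\delta^2m$ points. Therefore

$$s(s-1)\le\mathbb E[X(X-1)]\le j(j-1)\delta^2\le s(j-1)\delta.$$

This gives $s-j\delta\le1-\delta$, which is the claim. ∎

*Plain voting* is the variant in which STOP carries no symbol, $W=A$, and $r_a=\lfloor(\lambda c_a+\Delta_+)/\rho\rfloor+1$. It has exactly the actions of the original reduction.

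**Theorem 2.** *For every reference, every classifier and every $\delta\in(0,1/3]$:*

*(a) Voting satisfies $J(\pi)-J(\pi^*)\le\big((1+2\delta)R+\lambda CT\big)\epsilon_c$.*

*(b) Plain voting satisfies $J(\pi)-J(\pi^*)\le\big((1+2\delta)R+\lambda CT+T\Delta_+\big)\epsilon_c$.*

*Proof.* Fix an episode. Write $M=M_1+M_2$, where $M_1$ counts wrong votes for parts and $M_2$ counts wrong STOP answers. Every vote for a part outside $S^*$ is wrong. Since $\mathcal C(A)\le\mathcal C(A\cup S^*)$,

$$\lambda\mathcal C(A)-\lambda\mathcal C(S^*)\le\sum_{a\in A\setminus S^*}\lambda c_a\le\sum_{a\in A\setminus S^*}\rho r_a\le\rho M_1.\tag{5}$$

If $S^*\not\subseteq A$ at the end, all $m$ STOP answers were wrong. Then $g(W)-g(S^*)\le R\le\rho M_2$, and in both variants the regret is at most $\rho M$.

Suppose instead that $S^*\subseteq A$. In (a), each $i$ with $v_i\ne P_{S^*}(i)$ is a wrong answer, so $1-\beta_{S^*}\le M_2/m$. Averaging over the draw in step 4,

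$$\mathbb E\,g(W)-g(S^*)\le R(1-p_{S^*})\le R\,\frac{1-\beta_{S^*}}{1-\delta}\le\rho M_2.$$

Together with (5), this bounds the regret by $\rho M$. In (b), inserting the extra parts one at a time gives

$$\ell(A)-\ell(S^*)\le\sum_{a\in A\setminus S^*}(\lambda c_a+\Delta_+)\le\rho M_1.$$

In all cases, $J(\pi)-J(\pi^*)\le\rho\,\mathbb E[M]=\rho H\epsilon_c$. In (a),

$$\rho H\le\rho(m+T)+\lambda CT\le\frac{1+\delta^2}{1-\delta}R+\lambda CT\le(1+2\delta)R+\lambda CT,$$

where the last step uses $\delta\le1/3$. In (b), the same calculation has the extra term $T\Delta_+$. ∎

For the greedy reference, the dependence on costs can be removed as well.

**Corollary 2.** *Let $\mathcal C(S)=\sum_{a\in S}c_a$ and let $\pi^*$ be greedy. Run voting with $\delta=1/4$ and horizon $H=42T$, returning $W=\emptyset$ if the calls run out. Then $J(\pi)-J(\pi^*)\le7R\,\epsilon_c$.*

*Proof.* Greedy steps never raise the loss, so $\ell(S^*)\le\ell(\emptyset)$ and $\lambda\mathcal C(S^*)\le R$. Here $m=16T$ and $\rho=R/(12T)$. An episode therefore has at most $m+\sum_{a\in S^*}r_a\le29T$ correct answers.

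If the calls run out, then $M\ge13T$, and by (5) the regret is at most $R+\rho M\le2\rho M$. Otherwise it is at most $\rho M$, as before. Finally, $2\rho H=7R$. ∎

**Discussion.** Theorems 1 and 2 assume nothing about the quality of the reference or the placement of errors. If additional information never hurts, then $\Delta_+=0$, and Theorem 2(b) removes the horizon factor without a new action and without withholding any part.

The gain need not be offset by a higher error rate. Let $y$ be uniform on $\{1,2\}$ and let every part reveal $y$. Take $g(S)=\mathbf 1[S\ne\{y\}]$ and $\lambda\mathcal C(S)=|S|/T$, with $T\ge2$ and the greedy reference. Every original selector errs on its first step with probability at least $1/2$. It has $\epsilon_{\rm old}\ge1/(2T)$ and regret at least $(1-1/T)/2$. A backtracking classifier can try part 1 and undo it if necessary. It has strict error rate $1/(8T)$ and regret $1/(2T)$.

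In other problems the new labels can be harder to learn, since the classifier must recognize its earlier mistakes. Daniely et al. (2012) raise a similar concern about output codes. Like (1), our bounds concern total error, including the part that is unavoidable because the reference sees hidden information. They do not imply convergence to the best deployable selector.

## 6 Lower Bounds

We test the bounds on three families of instances, all with the greedy reference. Any nonnegative functions $g_y$ can be realized by letting $h(x_S)=S$ and $\ell_{\rm task}(S,y)=g_y(S)$. Within each family all examples share the same $x$. A controller may know $h$, $\ell_{\rm task}$ and $\mathcal C$, but it is fixed before the distribution and the classifier.

### 6.1 Arbitrary Reductions

**Theorem 3.** *The following hold even when the greedy reference is optimal.*

*(a) Let $\mathcal C(S)=C|S|$, and let $k\in[T]$ satisfy $\lambda Ck<R$. For some task loss of range $R$, every reduction has amplification at least $R+\lambda Ck$.*

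*(b) For some task with $R\le3$, $\lambda CT=1$ and $\Delta_+=1$, every local reduction with $W=A$ has amplification at least $T$.*

With $k=T$, part (a) shows that Theorem 2(a) approaches the optimal coefficient when $\lambda CT<R$. With $k=1$, it shows that Corollary 2 is within a factor 7 of optimal when $\lambda C<R$. Part (b) shows that the term $T\Delta_+$ in Theorem 2(b) is needed.

*Proof.* (a) Let $g_0(S)=R\,|S\cap[k]|/k$ and $g_1=R-g_0$. Both losses are modular, so greedy is optimal from every state. Its loss is $0$ when $y=0$ and $\lambda Ck$ when $y=1$.

Suppose the amplification is finite, and take a classifier that is never wrong when $y=1$. It has no regret on that example. Since $R/k>\lambda C$, it must end with $[k]\subseteq W$ almost surely. It behaves identically when $y=0$, and there its regret is at least $R+\lambda Ck$.

Now let $\Pr(y=0)=p$ for any $p\in(0,1]$. Then $\epsilon_c\le p$, while the regret is at least $p(R+\lambda Ck)$.

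(b) Choose $2/T>w_1>\dots>w_T>1/T$ and $\lambda\mathcal C(S)=|S|/T$. For $y=j\in\{0,\dots,T\}$, let

$$g_j(S)=\sum_{a\in[j]\setminus S}w_a+\mathbf 1[S\not\subseteq[j]].$$

Greedy takes the smallest missing element of $[j]$ and stops if there is none. This is optimal from every state.

Let $f_j$ be a classifier that answers correctly for example $j$ at every history. If the amplification is finite, $f_T$ has no regret on example $T$, so it acquires all parts almost surely. For $0\le j<T$, let $N_j$ count the calls in that run at which the smallest missing part is $j+1$. Since $\sum_jN_j\le H$, some $j$ has $\mathbb EN_j\le H/T$.

On example $j$, follow $f_T$ until $[j+1]\subseteq A$, and follow $f_j$ afterwards. While $[j]\not\subseteq A$, the references for examples $j$ and $T$ agree on all subsets of $A$, so by locality the answers are correct. Only the $N_j$ calls can be wrong, which gives $\epsilon_c\le1/T$. But $W=A\supseteq[j+1]$, so the regret exceeds $1$. ∎

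### 6.2 The Original Reduction

**Theorem 4.** *Fix bounds $\Delta_{\max},Q_{\max}>0$, $\lambda C\ge0$ and $\alpha\ge1$, and an integer $k\ge1$. Consider all instances, of any size, whose greedy reference satisfies (2). Among original selectors with $T\epsilon_{\rm old}=k$ that never stop prematurely, the supremum of the regret is exactly $F(k)$.*

*Proof.* Corollary 1 gives the upper bound. For the lower bound we may assume $K\sum_{i<k}\alpha^{-i}\le Q_{\max}$. Otherwise, shrink $\Delta_{\max}$, $C$ and $\alpha-1$ by a common factor until equality holds.

*Parameters.* Take $0<\eta\le\Delta_{\max}/3$, and set $\Delta=\Delta_{\max}-2\eta$ and $d=\Delta+\lambda C$. Starting from $v_k=Q_{\max}$, define for $i=k,\dots,1$

$$s_i=\lfloor(1-\alpha^{-1})v_i/\eta\rfloor,\qquad v_{i-1}=v_i-d-\eta s_i.$$

Then $v_{i-1}+d\ge v_i/\alpha$. The calculation in Corollary 1 gives $v_i\ge Q_{\max}-F(k-i)\ge0$, and $v_0\to Q_{\max}-F(k)$ as $\eta\to0$. Put $s_0=n_0=0$ and $n_i=s_1+\dots+s_i$, so that $v_i=v_0+id+\eta n_i$. Let $\theta=\eta/(n_k+1)$.

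*Instance.* There is one example, with additive costs and three kinds of parts: $k$ *traps* of cost $C$, $n_k$ free *lures*, and more than $(Q_{\max}+1)/\theta$ free *fillers*. A set with $i$ traps, $j$ lures and a fraction $w$ of the fillers has task loss

$$g=i\Delta+(1-w)(Q_{\max}+1)+w(v_0+\eta j)+\theta\min\{s_i,(n_i-j)_+\}.$$

The last term lies in $[0,\eta)$. Call the set *active* if $i\ge1$ and $n_{i-1}\le j<n_i$. Adding one part changes $g$ as follows:

- A filler changes it by an amount in $(-\theta,0)$.
- A lure changes it by $w\eta-\theta$ at an active set, and by $w\eta$ elsewhere.
- A trap changes it by an amount in $(\Delta-\eta,\Delta+\eta)$, which is positive.

So an insertion, deletion or substitution changes $g$ by at most $\Delta+2\eta=\Delta_{\max}$. Greedy takes all fillers, takes no traps, and takes lures only at active sets.

*Checking (2).* Every set has $\ell\ge v_0+id+\eta j$. From an active set, greedy ends with loss at most $v_i\le Q_{\max}$, while $U\ge v_{i-1}+d\ge v_i/\alpha$.

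From any other set, greedy adds only fillers and ends with loss below $v_0+id+\eta(j+1)$. A superset with a further trap or lure has at least this loss, so greedy is optimal. Its loss is at most $v_i$ if $j<n_i$, and equals $v_0+id+\eta j\le v_k$ otherwise. Hence (2) holds everywhere.

*Selector.* Take a trap whenever $w=0$, $j=n_i$ and $i<k$, and follow greedy otherwise. After trap $i$, greedy takes lures until $j=n_i$, because at $w=0$ a lure gains $\theta$ and a filler gains less. The selector therefore makes exactly $k$ mistakes and acquires every part, ending with loss $v_k=Q_{\max}$. The reference ends with loss $v_0$. The regret tends to $F(k)$ as $\eta\to0$. ∎

## 7 Conclusion

The dependence of (1) on the horizon and on the suboptimality of the reference comes from executing every answer at once and irrevocably. Confirming answers removes the suboptimality term. Withholding parts acquired by mistake then reduces the amplification to essentially $R+\lambda CT$, which is optimal when $\lambda CT<R$.

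We have not evaluated the new labels empirically. It also remains open whether a horizon-free bound holds in terms of *excess* classification error, with a deployable policy as the benchmark.
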